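# NESTED-BAND METHODS AND THE OPTIMAL COST OF CURVATURE TRACKING AND REUSE

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Stored Hessian eigenpairs can remove large eigenvalues from the cost of an optimization step. A preconditioner built from them deteriorates once the eigenvectors turn by an angle of order $\Gamma^{-1/2}$, where $\Gamma$ is the ratio of the largest eigenvalue to the top of the remaining spectrum. We show that much larger errors can be tolerated, and we determine their cost. If the stored eigenvectors have error $\delta$, the optimal number of gradients or Hessian–vector products exceeds the accelerated bound for the remaining spectrum by the factor
$$\Gamma^{(1+o(1))\frac{\log\log(1/\delta)}{2\log(1/\delta)}},$$
up to logarithms, as $\delta\to0$. For a sequence of problems with condition number at most $\kappa$, we give a deterministic method that competes with every sequence of curvature models chosen in hindsight, even when those models pay for a rotation only in proportion to its angle. It needs no eigengap, Hessian Lipschitz constant, or refresh threshold. Its competitive ratio is
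$$\exp\Big((1+o(1))\sqrt{\tfrac12\log\kappa\,\log\log\kappa}\Big).$$
This ratio is optimal among deterministic methods, including the constant in the exponent. Randomization can improve at most that constant.

## 1 INTRODUCTION

Curvature information is expensive to compute, so second-order methods store it and use it many times. Scale the Hessian so that its eigenvalues lie in $[1,\kappa]$, and suppose that all but a few are at most $\ell$. With the leading eigenpairs stored exactly, an accelerated method halves the error of a quadratic model in $O(\sqrt\ell)$ Hessian–vector products (HVPs). The ratio $\Gamma:=\kappa/\ell$ then disappears from the cost. Hybrid optimizers such as SONIA and FOSI use the same division of the spectrum (Jahani et al., 2021; Sivan et al., 2024).

Anonymous (2027) asks how accurate the stored subspace must be and how long it can be reused. That paper gives sufficient conditions for principal-subspace Newton–gradient (PSNG) methods. Its accuracy condition (3.2) requires a subspace error of order $1/\kappa$. Its refresh condition (4.7) limits the reuse threshold to less than $1/L_H$, where $L_H$ is the Lipschitz constant of the Hessian.

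A polynomial restriction is inherent in ordinary preconditioning. If $H$ is $M=\operatorname{diag}(\Gamma,1)$ rotated by an angle $\delta$, then $M^{-1}H$ has determinant one and trace $2+(\Gamma-2+1/\Gamma)\sin^2\delta$. A preconditioner of bounded quality must therefore be rebuilt about $\sqrt\Gamma$ times per radian of rotation.

We study both questions for arbitrary algorithms. Our method writes the Hessian as a product of *band matrices* with moderate condition numbers. A stale model can precondition every factor well even when it preconditions their product badly.

**Contributions.** We prove the following upper and lower bounds.

- *The cost of inaccurate curvature.* We determine the exponent of $\Gamma$ in the query complexity, to leading order as the eigenvector error $\delta$ tends to zero. Any error tending to zero gives overhead $\Gamma^{o(1)}$, up to logarithms. Any fixed error forces a power of $\Gamma$, even for randomized algorithms.
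- *Tracking without a refresh rule.* One deterministic method is $\kappa^{o(1)}$-competitive with every sequence of curvature models, when movement is measured between matrix logarithms. With a single band, it is within polylogarithmic factors of every schedule of low-rank refreshes.
- *The optimal competitive ratio.* A matching lower bound identifies the leading constant in the exponent of the $\kappa^{o(1)}$ factor.
- *Longer reuse along a trajectory.* Under an eigengap $\gamma$, the effective reuse length for Newton systems is $\kappa^{-o(1)}\gamma/L_H$.

**Relation to prior work.** Perturbation bounds for deflated conjugate gradients ask for subspace errors of order $\kappa^{-1/2}$ (Kahl & Rittich, 2017). Lazy Newton methods control the additive change of the Hessian through its Lipschitz constant (Doikov et al., 2023; Zhang et al., 2026). The closest technique is that of Kelner et al. (2022), who nest gradient methods across separated spectral scales and show that a logarithmic loss per scale is necessary. Their decomposition into scales is either unknown or known exactly. Here it is known approximately and may move. We know of no earlier bound that tolerates rotations of size $\Gamma^{-o(1)}$ for general spectra. Appendix A credits the other tools we use.

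## 2 NESTED-BAND METHODS

We work under the following assumption.

**Assumption 2.1.** The objective $f\in C^2(\mathbb R^d)$ satisfies $I\preceq\nabla^2f(x)\preceq\kappa I$ for all $x$, where $\kappa\ge3$ is known. A query returns one gradient. Queries and arithmetic are exact.

The *gap* of a function $\phi$ at $x$ is $\phi(x)-\min\phi$. A *round* presents $f$ and a point $x_0$, and asks for a point with at most half the gap of $x_0$. Repeating a round $\lceil\log_2(1/\varepsilon)\rceil$ times gives relative accuracy $\varepsilon$. The main example is the quadratic model in a Newton step, for which a query is one HVP.

Write $X\approx_\theta Y$ if $\theta^{-1}Y\preceq X\preceq\theta Y$. The symbol $\|\cdot\|$ denotes the Euclidean or operator norm, $\|\cdot\|_*$ the nuclear norm, and $\|v\|_X^2:=v^\top Xv$. The letter $C$ denotes absolute constants. Throughout, $1\le\ell\le\kappa$.

**Definition 2.2 (Curvature model).** A matrix $M\succeq I$ is a *$(\delta,\ell)$-model* of $f$ if, for every $x$, there is a matrix $K$ with $\|K-I\|\le\delta$ such that
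$$\nabla^2f(x)+\ell I\ \approx_2\ K^\top MK+\ell I. \tag{2.1}$$

A model may ignore curvature below $\ell$, misjudge the rest by a factor of two, and have its eigenvectors rotated by $\delta$. On a quadratic, the PSNG pair with projector error $\delta\le10^{-3}$ gives a $(2\delta,\max\{2,\lambda_{r+1}\})$-model (Appendix B.3).

**Band matrices.** Choose shifts $\ell=\sigma_0<\dots<\sigma_J$ with $\sigma_J\ge\kappa$ and ratios $g_j:=\sigma_j/\sigma_{j-1}\ge2$. Let $g\ge2$ bound all these ratios, and put $\Delta_j:=\sigma_j-\sigma_{j-1}$. For $H\succeq0$, define
$$G_j(H):=(H+\sigma_{j-1}I)(H+\sigma_jI)^{-1}.$$
Its eigenvalues lie in $[1/g_j,1]$, and
$$G_j(H)=I-\Delta_j(H+\sigma_jI)^{-1},\qquad G_j(H)^{-1}=I+\Delta_j(H+\sigma_{j-1}I)^{-1}. \tag{2.2}$$
A rotation by $\delta$ changes $G_j(H)$ by only a constant factor if $\delta\sqrt{g_j}\lesssim1$, however large $\kappa$ is.

**Passing between levels.** A *level-$j$ problem* is $f$ plus a known quadratic with Hessian $\sigma_jI$. If $\phi$ has level $j-1$, then
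$$\phi_w(x):=\phi(x)+\tfrac{\Delta_j}2\|x-w\|^2$$
has level $j$. Let $p(w)$ minimize $\phi_w$. The map $F(w):=w-p(w)$ vanishes at the minimizer of $\phi$, and implicit differentiation gives
$$DF(w)=G_j\big(\nabla^2f(p(w))\big). \tag{2.3}$$
We find the zero of $F$ using a stored preconditioner $B_j$ with spectrum in $[1/g_j,1]$. The next level evaluates $F$ approximately.

**Curvature updates.** Each step produces a secant pair $(v,y)$. If the pair disagrees strongly with $B_j$, the method makes a rank-one update and restarts the current pass. The matrices $B_j$ persist across calls and rounds.

**Algorithm 1 (Nested-band solver).** Set $c:=64$ and $\eta:=(cg)^{-14}$. In every call, $E>0$ is an upper bound on the gap of $\phi$ at $x_0$.

- $\mathrm{Solve}_J(\phi,x_0,E)$ takes $\lceil\log_2(1/\eta)\rceil$ gradient steps of size $1/(\sigma_J+\kappa)$.
- $\mathrm{Solve}_{j-1}(\phi,x_0,E)$ returns $\mathrm{Pass}_j\big(\phi,\mathrm{Pass}_j(\phi,x_0,E),\sqrt\eta E\big)$, for $1\le j\le J$.

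The function $\mathrm{Pass}_j(\phi,x_0,E)$ is as follows.

1. Set $R:=\sqrt{2E/\sigma_{j-1}}$ and $\tau:=5cg\sqrt\eta R$. Let $\tilde p(w)$ denote a call to $\mathrm{Solve}_j\big(\phi_w,x_0,\frac12\sigma_j(5cgR)^2\big)$.
2. Set $w\leftarrow x_0$ and $\rho\leftarrow w-\tilde p(w)$.
3. If $\|\rho\|\le20cg\tau$, return $w-\rho$.
4. Set $v\leftarrow-B_j^{-1}\rho/c$, then $w\leftarrow w+v$, then $y\leftarrow w-\tilde p(w)-\rho$, then $\rho\leftarrow\rho+y$.
5. Test the pair:
   - if $y^\top B_j^{-1}y>c\,v^\top y$, add $yy^\top/(y^\top B_j^{-1}y)$ to $B_j$;
   - otherwise, if $v^\top B_jv>c\,v^\top y$, add $vv^\top/(v^\top B_jv)$ to $B_j^{-1}$;
   - otherwise, go to line 3.
6. Clip the eigenvalues of $B_j$ to $[1/g_j,1]$ and go to line 2.

To complete a round, the *nested-band method* applies Nesterov's method to the Moreau envelope of $f$ with parameter $\ell$. It computes proximal points with $\mathrm{Solve}_0$, using the tolerances in Appendix B.2.

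**Proposition 2.3 (Correctness and query count).** *Under Assumption 2.1, every round that terminates halves the gap. There is $A\le C\log g$ such that, if $B_j$ has been updated $u_j$ times by some point in the first $T$ rounds, the number of queries up to that point is at most*
$$CA^{J+1}\,T\sqrt\ell\,\log^2\kappa+\sum_{j=1}^JA^{J-j+2}u_j. \tag{2.4}$$

The proof is in Appendices B.1 and B.2. Each level needs accuracy only polynomial in $1/g$, so it multiplies the cost by $O(\log g)$.

## 3 CONVERGENCE WITH A FIXED APPROXIMATE MODEL

We first consider one round in which a model is supplied. Let $0<\delta\le10^{-3}$ and $\xi:=\log(1/\delta)$.

**Theorem 3.1 (Upper bound).** *Under Assumption 2.1, let $M$ be a $(\delta,\ell)$-model of $f$. Choose $g_j=g=(3\delta)^{-2}$, $J=\lceil\log\Gamma/\log g\rceil$, and $B_j=G_j(M)$. The nested-band method makes no curvature updates and completes the round within*
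$$C\xi^2\log^2\kappa\cdot\sqrt\ell\ \Gamma^{\frac{\log(C\xi)}{2\xi-\log9}}$$
*queries.*

The bound does not depend on the dimension or on the number of large eigenvalues. Its proof is in Appendix B.3. The next result applies to every algorithm, with no restriction on memory or computation.

**Theorem 3.2 (Lower bound).** *Let $\ell\ge1024$ and $\Gamma\ge2$, and let $k\ge2$ be an integer. There are a matrix $M$ and a distribution on quadratics satisfying Assumption 2.1 with the following properties. The matrix $M$ is a $(\delta,\ell)$-model of every quadratic in the support, with $K$ orthogonal. A randomized algorithm that knows $M$, starts at zero, and makes fewer than*
$$\frac{\sqrt\ell}{128(k+1)}\ \Gamma^{\frac{\log(k+1)}{2\xi+(k+2)\log8}}$$
*queries completes the round with probability at most $1/4$.*

The proof is in Appendices D.1 and D.2. Taking $k=\lceil\xi/\log\xi\rceil$ makes the two exponents agree to leading order.

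**Corollary 3.3 (Accuracy needed for spectral acceleration).** *Let $\ell\ge1024$ and $\Gamma\ge2$. In unrestricted dimension, the query complexity of a round with a supplied $(\delta,\ell)$-model is*
$$\sqrt\ell\ \Gamma^{(1+o(1))\frac{\log\log(1/\delta)}{2\log(1/\delta)}},$$
*up to factors polynomial in $\log\kappa$ and $\log(1/\delta)$. Here $o(1)$ tends to zero with $\delta$, uniformly in $\kappa$ and $\ell$. This holds for both deterministic and randomized algorithms.*

In particular, $\delta=\Gamma^{-\alpha}$ gives polylogarithmic overhead for every fixed $\alpha>0$, whereas ordinary preconditioning needs $\alpha\ge1/2$. The lower bound uses errors between leading eigenvectors of different scales, as occur when the projected Hessian is stale. It makes no claim about the case in which that matrix is exact.

## 4 CONVERGENCE WITH CURVATURE TRACKING AND REUSE

Now let $f_1,\dots,f_T$ satisfy Assumption 2.1 and arrive one per round. Each may depend on earlier outputs. No model is supplied, and only the current function can be queried.

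A *reference sequence* consists of $M_0=I$ and $(0,\ell)$-models $M_t$ of $f_t$, chosen in hindsight. Its cost is
$$T\sqrt\ell+V,\qquad V:=\sum_{t=1}^T\|\log M_t-\log M_{t-1}\|_*. \tag{4.1}$$
The first term is the cost of accelerated solves with accurate curvature. The second charges very little for obtaining that curvature. For models bounded by $\kappa I$, replacing $r$ stored eigenpairs costs at most $2r\log\kappa$. Applying a rotation $U$ costs at most $2\|U-I\|_*\log\kappa$.

### 4.1 Competitive Bounds

Define
$$\mathcal R(\kappa):=\exp\sqrt{\tfrac12\log\kappa\,\log\log\kappa}=\kappa^{o(1)}.$$
In this section, $o(1)$ depends only on $\kappa$ and tends to zero as $\kappa\to\infty$.

**Theorem 4.1 (Tracking).** *Start the nested-band method with $B_j=G_j(I)$. The following bounds hold for every sequence of rounds and every reference sequence.*

*(a) With shifts depending only on $\kappa$ and $\ell$, the number of queries is at most*
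$$\mathcal R(\kappa)^{1+o(1)}\,(T\sqrt\ell+V).$$

*(b) With $J=1$ and $g_1=\kappa$, it is at most*
$$C\log^4\kappa\,\Big(T\sqrt\ell+\sum_{t=1}^T\operatorname{rank}(M_t-M_{t-1})\Big).$$

*(c) Given $r\ge1$, the method can be run with $O(r\log\kappa)$ stored vectors. Both bounds then hold for all reference sequences with $\operatorname{rank}(M_t-I)\le r$.*

The proof is in Appendices C.1 and C.2. Every update moves $B_j$ toward $G_j(M_t)$ in a log-determinant divergence, although the method never sees $M_t$. The optimal shifts are uneven. An update in a high band triggers few nested calls, so high bands can be wider.

The method need not know $\ell$. Run one copy for each power of two below $\kappa$ and one for $\kappa$. Interleave their queries, and end the round when any copy returns. By Proposition 2.3, the returned point is correct. A model for $\ell$ remains a model for larger values, so the cost grows by a factor $O(\log\kappa)$.

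### 4.2 Optimality of the Competitive Ratio

**Theorem 4.2 (Lower bound for tracking).** *Let $\ell=1024$. For every deterministic algorithm that completes all rounds, there are a sequence of quadratics and a reference sequence on which it makes at least*
$$\mathcal R(\kappa)^{1-o(1)}\,(T\sqrt\ell+V)$$
*queries. For randomized algorithms that succeed in each round with probability at least $2/3$, the same holds in expectation with exponent $1/\sqrt6-o(1)$.*

The proof is in Appendix D.3. Thus no algorithm is polylogarithmically competitive with (4.1), and the optimal deterministic ratio is $\mathcal R(\kappa)^{1+o(1)}$.

### 4.3 Newton Systems along a Trajectory

We return to the eigengap and Lipschitz conditions used for PSNG. They are needed only along the trajectory.

**Corollary 4.3 (Reuse length).** *Let $x_1,\dots,x_T$ lie in order on a curve of length $\mathcal P$. Suppose that along this curve the Hessian $H$ is $L_H$-Lipschitz and satisfies*
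$$I\preceq H\preceq\kappa I,\qquad\lambda_{r+1}(H)\le\ell,\qquad\lambda_r(H)-\lambda_{r+1}(H)\ge\gamma>0.$$
*The Newton systems at these points can be solved in order, each to relative energy-norm accuracy $\varepsilon\le1/2$, using*
$$\kappa^{o(1)}\Big(T\sqrt\ell\,\log\frac1\varepsilon+r+\frac{rL_H\mathcal P}\gamma\Big)$$
*HVPs and $O(r\log\kappa)$ stored vectors. The method does not use $L_H$, $\gamma$, or $\mathcal P$.*

The proof is in Appendix C.3. Up to the factor $\kappa^{o(1)}$, the curvature cost is $r$ HVPs per distance $\gamma/L_H$. This is the distance over which the principal subspace can turn by a constant angle. It exceeds the threshold of lazy PSNG by at least the factor $\gamma$, which can be of order $\kappa$.

## 5 CONCLUSION

Stored curvature remains useful long after it stops being a good preconditioner. Its eigenvector error need only tend to zero, and its movement can be paid for by angle, with an overhead that we have determined to leading order in the exponent.

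These results count queries in exact arithmetic. The constants are large, and we have not tested the method numerically. The tracking bounds cover the subproblems presented by an outer method and do not bound the number of its steps. The leading constant for randomized tracking remains open.

## A EXTENDED RELATED WORK

**Spectral preconditioning and reuse.** Spectral, Nyström, and range-deflation preconditioners are analyzed through their quality for the current matrix (Doikov et al., 2024; Frangella et al., 2023; Balabanov et al., 2025). Quasi-Newton preconditioning and Krylov recycling carry information between systems (Morales & Nocedal, 2000; Parks et al., 2006). Jiang & Mokhtari (2023) analyze Hessian approximation through dynamic regret. The distance in (4.1) is the nuclear-norm version of the log-Euclidean metric of Arsigny et al. (2007).

**Tools for the upper bounds.** The outer loop is an accelerated proximal-point reduction, as in Frostig et al. (2015). Recursion through regularized systems is used by Dereziński & Sidford (2025). An overhead of the form $\exp O(\sqrt{\log\kappa\log\log\kappa})$ appears as an upper bound for recursive preconditioning in Cohen et al. (2017). Log-determinant potentials for secant updates go back to Byrd & Nocedal (1989), and ours is the symmetric divergence studied by Sra (2016).

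**Tools for the lower bounds.** We start from the tridiagonal quadratic of Nesterov (2004) and lengthen it by reversing cyclic reduction (Buzbee et al., 1970). The passage to randomized algorithms follows the rotation arguments of Chewi et al. (2023), Dereziński et al. (2026), and Shamir (2026). Our rotations must also preserve the supplied model.

## B PROOFS FOR THE METHOD AND FOR A FIXED MODEL

### B.1 Analysis of one pass

**Lemma B.1.** *If $\mathrm{Solve}_j$ receives a valid bound $E$ and terminates, its output has gap at most $\eta E$. In $\mathrm{Pass}_j$, each attempt starting at line 2 returns or updates $B_j$ within $C\log g$ calls to $\mathrm{Solve}_j$. If $G_j(\nabla^2f(x))\approx_8\bar G$ for all $x$, every pair tested in line 5 satisfies*
$$0<v^\top\bar Gv\le16\,v^\top y,\qquad y^\top\bar G^{-1}y\le16\,v^\top y. \tag{B.1}$$

*Proof.* A level-$J$ problem has condition number at most two, so each gradient step halves its gap. We proceed by downward induction. Assume the first claim for $\mathrm{Solve}_j$, and consider $\mathrm{Pass}_j$. Let $x^\star$ minimize $\phi$. Strong convexity gives $\|x_0-x^\star\|\le R$.

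*Evaluation error.* If $\|w-x_0\|\le4cgR$, the gap of $\phi_w$ at $x_0$ is at most
$$E+\tfrac12\Delta_j(4cgR)^2\le\tfrac12\sigma_j(5cgR)^2.$$
The inner call therefore has a valid bound. Its output satisfies
$$\phi_w(\tilde p(w))-\min\phi_w\le\tfrac12\sigma_j\tau^2,\qquad\|\tilde p(w)-p(w)\|\le\tau. \tag{B.2}$$
Since $F$ is 1-Lipschitz and $\tau\le R$, the first residual of an attempt has norm at most $2R$.

*Contraction.* Write $B=B_j$. If neither test in line 5 triggers, then $B^{-1}\rho=-cv$ gives
$$\|\rho+y\|_{B^{-1}}^2=\|\rho\|_{B^{-1}}^2-2c\,v^\top y+y^\top B^{-1}y\le\|\rho\|_{B^{-1}}^2-v^\top Bv=(1-c^{-2})\|\rho\|_{B^{-1}}^2,$$
where $\rho$ is the residual before the step. After $i$ such steps,
$$\|\rho\|\le\|\rho\|_{B^{-1}}\le2\sqrt g\,R\,(1-c^{-2})^{i/2}.$$
Hence an attempt lasts at most $C\log g$ steps. The next step has length at most $(2gR/c)(1-c^{-2})^{i/2}$. These lengths sum to at most $4cgR$, so (B.2) applies to every call.

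*Output.* On return, $\|F(w)\|\le21cg\tau$. By (2.3), $\|w-x^\star\|\le21cg^2\tau$. The returned point is $\tilde p(w)$, and $\phi(\tilde p(w))\le\phi_w(x^\star)+\frac12\sigma_j\tau^2$. Its gap is therefore at most
$$\tfrac12\sigma_j(22cg^2\tau)^2\le110^2c^4g^7\eta E\le(cg)^7\eta E=\sqrt\eta E.$$
Two passes give gap at most $\eta E$, which closes the induction.

*Secant pairs.* Let $\hat G$ be the average of $DF$ over the step. Then $g^{-1}I\preceq\hat G\preceq I$, $\hat G\approx_8\bar G$, and $y=\hat Gv+e$ with $\|e\|\le2\tau$. Since line 3 did not return, $\|v\|\ge20g\tau$. Thus $\|e\|_{\hat G^{-1}}\le\frac1{10}\|v\|_{\hat G}$, and
$$v^\top y\ge0.9\,\|v\|_{\hat G}^2,\qquad\|y\|_{\hat G^{-1}}^2\le1.21\,\|v\|_{\hat G}^2.$$
These inequalities imply (B.1). ∎

### B.2 Proof of Proposition 2.3

Set $E:=\frac12\|\nabla f(x_0)\|^2$, which lies between the initial gap and $\kappa$ times that gap. If $E=0$, return $x_0$. Otherwise define
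$$\psi(w):=\ell^{-1}\min_x\big\{f(x)+\tfrac\ell2\|x-w\|^2\big\},\qquad q:=1/(\ell+1).$$
The function $\psi$ is 1-smooth and $q$-strongly convex, and it has the same minimizer $x^\star$ as $f$. Its gradient is $w$ minus the minimizer of a level-0 problem.

Starting from $x=z=x_0$, use the iteration
$$w=\frac{x+\sqrt q\,z}{1+\sqrt q},\qquad x^+=w-\nabla\psi(w),\qquad z^+=(1-\sqrt q)z+\sqrt q\,w-\fr{\nabla\psi(w)}{\sqrt q}.$$
From any pair $(x,z)$, an exact step multiplies
$$\mathcal E:=\psi(x)-\min\psi+\tfrac q2\|z-x^\star\|^2$$
by at most $1-\sqrt q$ (Nesterov, 2004; d'Aspremont et al., 2021, Chapter 4). Initially, $\mathcal E\le2E/\ell$.

Solve each level-0 problem to gap $\zeta^2/2$, where $\zeta:=\frac18\sqrt{qE/(\kappa\ell)}$. The gradient error is then at most $\zeta$. The function $\sqrt{\psi-\min\psi}$ is $2^{-1/2}$-Lipschitz, so this error changes $\sqrt{\mathcal E}$ by at most $\zeta$. After $i$ steps,
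$$\sqrt{\mathcal E}\le(1-\sqrt q)^{i/2}\sqrt{2E/\ell}+2\zeta/\sqrt q.$$
Thus $\ell\mathcal E\le E/(4\kappa)$ after $O(\sqrt\ell\log\kappa)$ steps. Return the computed proximal point of the last $x$. Its gap for $f$ is at most $\ell\mathcal E+\zeta^2/2\le E/(2\kappa)$, as required.

The same estimate keeps all iterates within $O(\sqrt E)$ of $x_0$. Each level-0 problem therefore starts at $x_0$ with the valid bound $E+\frac\ell2\|w-x_0\|^2=O(\ell E)$, and needs $O(\log\kappa)$ consecutive calls to $\mathrm{Solve}_0$.

Let $N_j$ count the calls to $\mathrm{Solve}_j$. We have $N_0\le CT\sqrt\ell\log^2\kappa$. Every attempt is either the first in its pass or follows an update. Lemma B.1 therefore gives $N_j\le A(N_{j-1}+u_j)$ for a suitable $A\le C\log g$. There are at most $T+AN_J$ queries, and unrolling the recursion gives (2.4). ∎

### B.3 Proof of Theorem 3.1

Fix $H=\nabla^2f(x)$ and the matrix $K$ from (2.1). That relation remains true when $\ell$ is replaced by $\sigma_{j-1}\ge\ell$. Since $K^\top K\approx_{1.01}I$,
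$$H+\sigma_{j-1}I\approx_{2.02}K^\top(M+\sigma_{j-1}I)K.$$
The second identity in (2.2) then gives $G_j(H)\approx_{2.02}K^\top B_jK$. For every $v$,
$$\big|\|Kv\|_{B_j}-\|v\|_{B_j}\big|\le\delta\|v\|\le\delta\sqrt g\,\|v\|_{B_j}=\tfrac13\|v\|_{B_j}.$$
Hence $G_j(H)\approx_8B_j$. By (B.1) with $\bar G=B_j$, neither test in line 5 triggers. Substitute $u_j=0$ and $A^{J+1}\le A^2\Gamma^{\log A/\log g}$ into (2.4). ∎

**The PSNG pair as a model.** Let $\Pi_\star$ be a leading rank-$r$ projector of $H$, and let $\Pi$ be an orthogonal projector with $\|\Pi-\Pi_\star\|\le\delta\le10^{-3}$. Set $\ell=\max\{2,\lambda_{r+1}\}$ and $M=\Pi H\Pi+I-\Pi$.

The matrix $K_1=\Pi_\star\Pi+(I-\Pi_\star)(I-\Pi)$ satisfies $I-K_1=(2\Pi_\star-I)(\Pi_\star-\Pi)$. Therefore $K=K_1^{-1}$ is within $2\delta$ of $I$. With $H_1=H\Pi_\star$,
$$0\preceq M-K_1^\top H_1K_1\preceq\max\{1,\delta^2\ell\}I.$$
Both $H$ and $K^\top MK$ thus lie between $H_1$ and $H_1+\ell I$, which gives (2.1).

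## C PROOFS FOR CURVATURE TRACKING

### C.1 Updates and movement of the reference

For positive definite $B$ and $G$, define
$$\Psi(B,G):=\log\det\frac{B+G}2-\tfrac12\log\det B-\tfrac12\log\det G.$$
Concavity of $\log\det$ gives $\Psi\ge0$. Direct calculation gives $\Psi(B^{-1},G^{-1})=\Psi(B,G)$.

**Lemma C.1 (Progress of an update).** *Let $\bar G$ have spectrum in $[1/g_j,1]$ and satisfy (B.1). An update of $B_j$, including clipping, decreases $\Psi(B_j,\bar G)$ by at least $1/10$.*

*Proof.* Write $B=B_j$. The first update doubles $\det B$. By the matrix determinant lemma, it changes $\Psi$ by
$$\log\Big(1+\frac{y^\top(B+\bar G)^{-1}y}{y^\top B^{-1}y}\Big)-\tfrac12\log2\le\log\tfrac54-\tfrac12\log2<-\tfrac1{10}.$$
Here the numerator is at most $16\,v^\top y$, and the denominator exceeds $64\,v^\top y$. For the second update, apply the same calculation to $B^{-1}$, $\bar G^{-1}$, and $v$.

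Perform the clipping by moving one eigenvalue $\beta$ at a time, keeping its unit eigenvector $e$ fixed. Then
$$\partial_\beta\Psi=e^\top(B+\bar G)^{-1}e-\frac1{2\beta},\qquad\frac1{\beta+1}\le e^\top(B+\bar G)^{-1}e\le\frac1{\beta+1/g_j}.$$
The derivative is positive for $\beta>1$ and negative for $\beta<1/g_j$. Clipping therefore cannot increase $\Psi$. ∎

**Lemma C.2 (Cost of movement).** *For all positive definite $B$, $M$, and $M'$,*
$$\big|\Psi(B,G_j(M'))-\Psi(B,G_j(M))\big|\le\tfrac12\min\big\{\sqrt{g_j}\,\|\log M'-\log M\|_*,\ \operatorname{rank}(M'-M)\log g_j\big\}.$$

*Proof.* Along a smooth path $G(s)$, we have $\dot\Psi=\operatorname{tr}\big[((B+G)^{-1}-\frac12G^{-1})\dot G\big]$. Since $0\preceq G^{1/2}(B+G)^{-1}G^{1/2}\preceq I$,
$$|\dot\Psi|\le\tfrac12\|G^{-1/2}\dot GG^{-1/2}\|_*. \tag{C.1}$$

For the first bound, put $X=\log M'-\log M$, $M_s=\exp(\log M+sX)$, and $G(s)=G_j(M_s)$. Abbreviate $\sigma=\sigma_{j-1}$ and $\sigma'=\sigma_j$, and let
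$$W=[(M_s+\sigma I)(M_s+\sigma'I)]^{-1/2}.$$
Equation (2.2) and the derivative formula for the matrix exponential give
$$G^{-1/2}\dot GG^{-1/2}=\Delta_j\int_0^1WM_s^\alpha\,X\,M_s^{1-\alpha}W\,d\alpha.$$
For $0\le\alpha\le1/2$ and $\lambda>0$,
$$(\lambda+\sigma)(\lambda+\sigma')\ge\max\big\{\lambda^{2\alpha}\sigma^{1-2\alpha}\sigma',\ \lambda^{2-2\alpha}(\sigma')^{2\alpha}\big\}.$$
Consequently,
$$\Delta_j\|WM_s^\alpha\|\,\|M_s^{1-\alpha}W\|\le g_j^{1/2-\alpha}\le\sqrt{g_j}.$$
The case $\alpha\ge1/2$ is symmetric. Integrating (C.1) over $0\le s\le1$ proves the first bound.

For the second bound, write $P=G_j(M)$ and $S=P^{-1/2}G_j(M')P^{-1/2}$. By (2.2) and the resolvent identity, at most $\operatorname{rank}(M'-M)$ eigenvalues of $S$ differ from one. All of them lie in $[1/g_j,g_j]$. Along $G(s)=P^{1/2}S^sP^{1/2}$, the matrix $G^{-1/2}\dot GG^{-1/2}$ is symmetric and similar to $\log S$. Integrating (C.1) proves the claim. ∎

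### C.2 Proof of Theorem 4.1

During round $t$, equations (2.1) and (2.2) give $G_j(\nabla^2f_t(x))\approx_2G_j(M_t)$ for every $x$. The potential $\Psi(B_j,G_j(M_t))$ is zero at $t=0$ and is always nonnegative. Lemmas B.1, C.1, and C.2 therefore give
$$u_j\le5\min\Big\{\sqrt{g_j}\,V,\ \log g_j\sum_t\operatorname{rank}(M_t-M_{t-1})\Big\}. \tag{C.2}$$
By (2.4), all rounds terminate. Part (b) follows by substituting $J=1$ and $g=\kappa$.

For part (a), put $\chi=\log\kappa$. For large $\kappa$, choose
$$a=\lceil\sqrt\chi\log\chi\rceil,\qquad J=\Big\lceil\sqrt{\chi/\log a}\Big\rceil,\qquad g_j=a^{2j},\qquad g=a^{2J}.$$
Then $\sigma_J\ge a^{J(J+1)}\ge\kappa$. Also $A\le C\log g=O(\sqrt{\chi\log\chi})$, so $A\le a$ once $\kappa$ is large. Equations (2.4) and (C.2) bound the number of queries by
$$C\chi^2a^{J+1}T\sqrt\ell+5Ja^{J+2}V.$$
Since $J\log a=(1+o(1))\sqrt{\frac12\chi\log\chi}$, part (a) follows. For bounded $\kappa$, a single band suffices.

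For part (c), reset $B_j$ to the scalar matrix $G_j(I)$ after every $\lceil10r\log g_j\rceil$ updates. By Lemma C.2, the potential after a reset is at most $\frac r2\log g_j$. All resets together add at most $u_j/20$ to the potential, so (C.2) loses a factor of two.

An update increases the rank of $B_j-G_j(I)$ by at most one, and clipping does not increase it. All the matrices can therefore be represented by $O(r\sum_j\log g_j)=O(r\log\kappa)$ vectors. The recursion uses $O(J)$ further vectors. ∎

### C.3 Proof of Corollary 4.3

At each point of the curve, form $M$ from $H$ by replacing all but the leading $r$ eigenvalues by one. Then $H+\ell I\approx_2M+\ell I$ and $\operatorname{rank}(M-I)\le r$.

Parametrize the curve by arc length. The eigengap makes $\log M$ a smooth function of $H$, and $H$ is differentiable almost everywhere with $\|\dot H\|\le L_H$. In an eigenbasis of $H$, the divided-difference formula expresses entry $(i,k)$ of the derivative of $\log M$ as $\dot H_{ik}$ times
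$$\frac{\log\lambda_i-\log\lambda_k}{\lambda_i-\lambda_k}\quad(i,k\le r),\qquad\frac{\log\lambda_i}{\lambda_i-\lambda_k}\quad(i\le r<k),\qquad0\quad(i,k>r).$$
The first quotient means $1/\lambda_i$ when the eigenvalues coincide. Every multiplier is at most $\log\kappa/\gamma$.

The derivative is supported on $r$ rows and $r$ columns. It thus has rank at most $2r$ and Frobenius norm at most $\sqrt{2r}\,L_H\log\kappa/\gamma$. Integration gives
$$V\le r\log\kappa+2rL_H\mathcal P\log\kappa/\gamma.$$
Present each quadratic model for $O(\log(1/\varepsilon))$ rounds, starting from zero, and apply Theorem 4.1(a) and (c). ∎

## D PROOFS OF THE LOWER BOUNDS

We construct a long tridiagonal quadratic that has a diagonal model with small rotation error. We then hide its coordinates inside the eigenspaces of that model.

### D.1 A tridiagonal matrix with an accurate diagonal model

Fix $\ell\ge1024$, integers $k\ge2$ and $J\ge0$, and numbers $0<\delta_1,\dots,\delta_J\le\bar\delta\le10^{-3}$. Set
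$$m:=\lfloor\sqrt\ell/32\rfloor,\qquad Q:=m(k+1)^J,\qquad\Lambda_j:=\ell\prod_{i=1}^j8^k\delta_i^{-2}.$$

**Lemma D.1.** *There is an integer $N\in(Q,8Q]$ and a partition of $\{1,\dots,N\}$ into layers $0,\dots,J$ of sizes $n_j\le8m(k+1)^j$ with the following property. Let $M_\circ$ be diagonal, with entry $1$ on layer $0$ and $\Lambda_j$ on layer $j\ge1$. Then there are a symmetric tridiagonal $H_\circ$ and an orthogonal $U$ such that:*

*(i) $I\preceq H_\circ\preceq2\Lambda_JI$ and $H_\circ+\ell I\approx_2UM_\circ U^\top+\ell I$;*

*(ii) $\|U-I\|\le8\bar\delta$ and $\|U-I\|_*\le9\sum_{j<J}n_j\delta_{j+1}$;*

*(iii) for the quadratic $\frac12p^\top H_\circ p-p_1$, every vector supported on the first $Q$ coordinates has at least $7/8$ of the gap of zero.*

*Proof.* We identify coordinates with the vertices of a path.

*Layer zero.* Start with $8m$ vertices and the form
$$p^\top D_0p=\frac\ell8\sum_{i=1}^{8m}(p_i-p_{i+1})^2,\qquad p_{8m+1}:=0.$$
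By Cauchy–Schwarz, the sum is at least $\|p\|^2/(8m)^2$. It is at most $4\|p\|^2$, so $2I\preceq D_0\preceq\frac\ell2I$.

*Subdivision.* Let $W$ be the $k\times k$ tridiagonal matrix with diagonal entries $1$ and off-diagonal entries $-1/8$. Then $\frac34I\preceq W\preceq\frac54I$. Since $\det W\le1$,
$$\omega:=(W^{-1})_{1k}=8^{-(k-1)}/\det W\ge8^{-k}.$$
Put $\nu_j=8^{kj}\ell$. Before stage $j$, suppose that the form is tridiagonal and its off-diagonal entries have magnitude at most $\nu_{j-1}$. This holds initially.

For each edge $\{a,b\}$ with matrix entry $h$, insert $k$ vertices of layer $j$ between $a$ and $b$. Call their variables $z\in\mathbb R^k$, and add the term
$$\nu_j\big\|z+W^{-1}(p_ae_1+\beta p_be_k)\big\|_W^2,\qquad\beta:=-\frac h{\nu_j\omega}\in[-1,1]. \tag{D.1}$$
On expansion, its contribution $2\nu_j\beta\omega\,p_ap_b$ cancels the old contribution $2h\,p_ap_b$. All its other cross terms join consecutive vertices. The new form is therefore tridiagonal, with off-diagonal entries of magnitude at most $\nu_j$.

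After stage $j$, the path has $1+(8m-1)(k+1)^j$ vertices. This gives the stated bounds on $N$ and $n_j$.

*Scaling.* Group the coordinates by layer. By (D.1), the final matrix is $\tilde K^\top\tilde D\tilde K$. Here $\tilde D$ consists of $D_0$ and copies of $\nu_jW$, and $\tilde K$ is block lower triangular with identity diagonal blocks. Each vertex lies on at most two edges, so each off-diagonal block of $\tilde K$ has norm at most $\frac43\sqrt2\le2$.

Let $S$ be the diagonal matrix equal to $(\delta_1\cdots\delta_j)^{-1}$ on layer $j$. Define
$$K=S^{-1}\tilde KS,\qquad D=S\tilde DS,\qquad H_\circ=K^\top DK=S\tilde K^\top\tilde D\tilde KS.$$
The matrix $H_\circ$ is tridiagonal in path order, and
$$\|K_{ji}\|\le2\delta_{i+1}\cdots\delta_j\quad(j>i),\qquad D+\ell I\approx_{3/2}M_\circ+\ell I. \tag{D.2}$$

*Proof of (iii).* Let $y$ be the layer-zero part of $p$. Since $K$ is unit block triangular, $p^\top H_\circ p\ge y^\top D_0y$, with equality for a suitable choice of the other layers. The minimum of the quadratic is therefore $-32m/\ell$.

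Vertex $m+1$ of layer zero has position $Q+1$ on the path. If $p$ vanishes there, then $y^\top D_0y\ge\ell y_1^2/(8m)$. The value at $p$ is then at least $-4m/\ell$, which proves (iii).

*Construction of the rotation.* For block matrices, use the norms
$$\|X\|_{\rm b}:=\sum_{s\in\mathbb Z}\max_j\|X_{j,j+s}\|,\qquad\|X\|_{\rm s}:=\sum_{j,i}\|X_{ji}\|_*.$$
Both are invariant under transposition, and they dominate $\|X\|$ and $\|X\|_*$, respectively. They satisfy
$$\|XY\|_{\rm b}\le\|X\|_{\rm b}\|Y\|_{\rm b},\qquad\|XY\|_{\rm s}\le\|X\|_{\rm b}\|Y\|_{\rm s}.$$
Since $K_{ji}$ has rank at most $n_i$, equation (D.2) gives
$$\|K-I\|_{\rm b}\le2.01\bar\delta,\qquad\|K-I\|_{\rm s}\le2.01\sum_{i<J}n_i\delta_{i+1}.$$

Let $Z=KK^\top-I$, so $\|Z\|_{\rm b}\le4.1\bar\delta$. Let $\mathcal T$ retain the blocks above the diagonal and half of each diagonal block. It increases neither norm. The map $X\mapsto\mathcal T(Z-XX^\top)$ is a contraction of the ball $\|X\|_{\rm b}\le5\bar\delta$ into itself. Its fixed point is block upper triangular and satisfies
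$$(I+X)(I+X)^\top=KK^\top.$$
Moreover, $\|X\|_{\rm s}\le\|Z\|_{\rm s}+5\bar\delta\|X\|_{\rm s}$, which gives $\|X\|_{\rm s}\le2.1\|K-I\|_{\rm s}$.

Define the orthogonal matrix $U$ by $U^\top=(I+X)^{-1}K$. Part (ii) follows from
$$U^\top-I=(I+X)^{-1}(K-I-X).$$

*Proof of (i).* We have $2I\preceq D\preceq\frac54\Lambda_JI$ and $K^\top K\approx_{1.01}I$. These give the eigenvalue bounds.

Write $P=M_\circ+\ell I$. Its scalar blocks increase with the layer, and $X$ is block upper triangular. Hence $\|P^{1/2}XP^{-1/2}\|\le5\bar\delta$, and
$$H_\circ+\ell I\approx_{1.01}K^\top(D+\ell I)K\approx_{3/2}U(I+X)^\top P(I+X)U^\top\approx_{1.02}UPU^\top.$$
The product of these factors is less than two. ∎

### D.2 Proof of Theorem 3.2

Let $n=16N^2$, and take the ambient space to be $\mathbb R^{N\times n}$. Its layer $j$ consists of the matrices supported on the rows in layer $j$. Let $O$ act by independent Haar orthogonal maps on these subspaces. Define
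$$Hx=O\big(H_\circ(O^\top x)\big),\qquad b=O(e_1e_1^\top),\qquad f(x)=\tfrac12\langle x,Hx\rangle-\langle b,x\rangle.$$
The operator $M:x\mapsto M_\circ x$ commutes with $O$. By Lemma D.1, it is an $(8\bar\delta,\ell)$-model of every such $f$, with an orthogonal matrix in (2.1).

**Lemma D.2.** *Suppose an algorithm knows $M$ and $b$ and starts at zero. The probability that it completes the round with fewer than $Q$ queries is at most $1/4$.*

*Proof.* Fix its random seed, and treat its output as a final query. Draw independent standard Gaussian matrices $Z_1,\dots,Z_Q\in\mathbb R^{N\times n}$, and let $\mathcal W\subseteq\mathbb R^n$ be the span of all their rows. Define
$$\mathcal X_i:=\{pe_1^\top+Y:\ p\text{ is supported on }\{1,\dots,i\},\ \text{all rows of }Y\text{ lie in }\mathcal W\}.$$
Layer projections preserve $\mathcal X_i$. Tridiagonality gives $H_\circ\mathcal X_i\subseteq\mathcal X_{i+1}$.

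We sample $O$ as the algorithm runs. In each layer, maintain a subspace $\mathcal Y_j$ on which $O$ has been fixed. Initially, only $O(e_1e_1^\top)$ is fixed. Conditional on the history, the rest of $O$ is Haar distributed between the orthogonal complements of $\mathcal Y_j$ and $O\mathcal Y_j$ in that layer.

At query $i$, split each layer component of the query $x$ into its projection on $O\mathcal Y_j$ and a remainder. If the remainder is nonzero, the preimage of its direction is uniform on the unit sphere orthogonal to $\mathcal Y_j$. Generate this preimage by projecting the layer-$j$ part of $Z_i$ orthogonally to $\mathcal Y_j$ and normalizing. Add it to $\mathcal Y_j$. This determines $O^\top x$.

To answer, add the layer components of $H_\circ(O^\top x)$ to the spaces $\mathcal Y_j$, and sample their images conditionally. Both operations preserve the conditional Haar law, so the construction has the correct joint distribution.

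By induction, every $\mathcal Y_j$ lies in $\mathcal X_i$ after query $i$ is read, and in $\mathcal X_{i+1}$ after it is answered. An output $\hat x$ produced after fewer than $Q$ queries therefore satisfies
$$O^\top\hat x=pe_1^\top+Y\in\mathcal X_Q.$$

The space $\mathcal W$ is uniformly distributed and has dimension at most $N^2=n/16$. By Markov's inequality, with probability at least $3/4$ the projection of $e_1$ on $\mathcal W$ has squared norm at most $1/4$. In that event, there is a unit vector $w\perp\mathcal W$ with $\langle e_1,w\rangle^2\ge3/4$.

Let $p^\star=H_\circ^{-1}e_1$ and $\Xi=(p-p^\star)e_1^\top+Y$. The gap of $\hat x$ is
$$\tfrac12\operatorname{tr}(\Xi^\top H_\circ\Xi)\ge\tfrac12\|\Xi w\|_{H_\circ}^2\ge\tfrac34\cdot\tfrac12\|p-p^\star\|_{H_\circ}^2.$$
By Lemma D.1(iii), this is at least $21/32$ of the initial gap. The round has therefore not been completed. ∎

*Proof of Theorem 3.2.* Choose $\delta_j=\bar\delta=\delta/8$ and
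$$J=\Big\lfloor\frac{\log(\Gamma/2)}{2\xi+(k+2)\log8}\Big\rfloor.$$
Then $2\Lambda_J\le\kappa$, so Assumption 2.1 holds. Let $\alpha=\log(k+1)/(2\xi+(k+2)\log8)$, which is at most one. Since $m\ge\sqrt\ell/64$,
$$Q\ge\frac{\sqrt\ell}{64}\cdot\frac{(\Gamma/2)^\alpha}{k+1}\ge\frac{\sqrt\ell\,\Gamma^\alpha}{128(k+1)}.$$
Lemma D.2 completes the proof. ∎

### D.3 Proof of Theorem 4.2

Set $\ell=1024$, so that $m=1$. Put $\chi=\log\kappa$ and $k=\lceil\sqrt\chi/\log\chi\rceil$, and take $\kappa$ large. Every round starts at zero.

**Deterministic algorithms.** Choose $\delta_j=(k+1)^{-j}$, and let $J$ be the largest integer with $2\Lambda_J\le\kappa$. We have
$$\log\Lambda_J=\log\ell+Jk\log8+J(J+1)\log(k+1).$$
Thus $J\le\sqrt\chi$ and $Jk=o(\chi)$. It follows that
$$\log Q=J\log(k+1)=(1-o(1))\sqrt{\tfrac12\chi\log\chi}.$$
Lemma D.1(ii) gives $\|U-I\|_*\le72J$.

Take an ambient space with $J+1$ orthogonal layers, each of dimension $2N$. Let $M$ equal $1$ on layer zero and $\Lambda_j$ on layer $j\ge1$. In each round, choose a matrix $Y$ with $N$ orthonormal columns, placing column $i$ in the layer of vertex $i$. Present the quadratic $\frac12x^\top Hx-b^\top x$, where
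$$H=YH_\circ Y^\top+(I-YY^\top)M,\qquad b=Ye_1.$$

The first column of $Y$ is fixed in advance. On receiving query $i<Q$, choose column $i+1$ orthogonal to all earlier columns and to all queries made in this round. When the algorithm outputs a point or makes query $Q$, choose the remaining columns orthogonal to the earlier columns, the earlier queries, and that point. Each layer has enough dimensions for these choices.

Since $H_\circ$ is tridiagonal, the answer to query $i$ uses only the first $i+1$ columns, so all answers are consistent with the final $H$. If the algorithm outputs $\hat x$ after fewer than $Q$ queries, then $Y^\top\hat x$ is supported on the first $Q$ coordinates. Lemma D.1(iii) shows that this output fails. Every round therefore requires at least $Q$ queries.

For round $t$, define
$$U_t=YUY^\top+I-YY^\top,\qquad M_t=U_tMU_t^\top.$$
By Lemma D.1(i), these matrices form a reference sequence. They satisfy
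$$\|\log M_t-\log M\|_*\le2\chi\|U-I\|_*\le144J\chi.$$
The initial movement from $I$ to $M$ is at most $d\chi$. Taking $T=d$ rounds gives $T\sqrt\ell+V=O(TJ\chi)$. The ratio of queries to reference cost is at least
$$\frac Q{CJ\chi}=\mathcal R(\kappa)^{1-o(1)}.$$

**Randomized algorithms.** Choose $\delta_j=(k+1)^{-3J}$, with $J$ maximal subject to $2\Lambda_J\le\kappa$. Now
$$\log\Lambda_J=\log\ell+Jk\log8+6J^2\log(k+1),$$
so $Q=\mathcal R(\kappa)^{1/\sqrt6-o(1)}$.

In each round, use the distribution of Appendix D.2 with an independent $O_t$. By Lemma D.2, an algorithm that succeeds with probability at least $2/3$ makes at least $Q$ queries with probability at least $5/12$. Its expected total is at least $5TQ/12$.

Let $M_t$ be left multiplication by $UM_\circ U^\top$, conjugated by $O_t$. These operators form a reference sequence. Since $N\le8(k+1)^J$,
$$\|\log M_t-\log M\|_*\le2\chi n\|U-I\|_*\le288\chi N^3(k+1)^{-3J}=O(\chi).$$
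With $T=d$, every realization has $T\sqrt\ell+V=O(T\chi)$. Averaging over the realizations gives a fixed sequence on which the expected ratio is at least $Q/(C\chi)$. ∎
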